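# The Price of Online Calibration without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Song, Wang and Wu showed that a calibrated reference can improve a primary predictor without labels, through a Bregman projection. They suggested running this projection online. We determine how much of their guarantee an online method can keep. Suppose the primary predictor uses $n$ report values over $T$ rounds, and the cumulative calibration error of the reference never exceeds $B$. Under the Brier loss, the minimax regret against their guarantee is
$$\Theta\!\left(nB\log\Big(1+\frac{T}{nB}\Big)\right),$$
whereas the batch projection loses only $O(B)$. The constants do not depend on the number of outcomes or of reference reports. The lower bound holds even if the reference is queried before every prediction. Recomputing the projection in each round is optimal for two outcomes, but can be exponentially worse than optimal for three.

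## 1 Introduction

A weak but calibrated **reference** predictor restricts what the unseen labels can be. Kong et al. (2026) use this restriction to improve a stronger **primary** predictor. They project the primary onto the set of posterior maps compatible with the reference. The loss then falls by at least the Bregman distance $\delta$ to that set, under every ground truth for which the reference is calibrated.

Their method needs the joint distribution of the reports before it corrects any forecast. The first extension they propose is to update the compatible set as unlabeled examples arrive. With labels, going online is cheap: it costs $\Theta(n\log(T/n))$ in Brier loss (Foster and Hart, 2023; Chen et al., 2026). Is the same true without labels? The following example shows that the whole improvement can be lost.

**Example 1.1 (A contradiction that arrives too late).** The reference always reports $1/2$ for a binary event. Let $\sigma$ be a hidden fair sign.

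- In the first $T/2$ rounds, the primary alternates between $3/8$ and $5/8$. The true probability is its report plus $\sigma/8$.
- In the last $T/2$ rounds, the primary reports $1/2-\sigma/8$, which is the true probability.

The outcomes can be drawn so that exactly half are positive, making the reference perfectly calibrated at time $T$. The average primary report is $1/2-\sigma/16$, so the batch projection gains $T/128$. Yet in every round, the primary report equals the probability of the event given all reports so far. No online correction gains anything in expectation.

In this example the reference is badly calibrated halfway through. We show that its largest calibration error over time determines the cost of going online.

### 1.1 Our Contributions

- **Lower Bound.** Every label-free learner has regret $\Omega(nB\log(1+T/(nB)))$, already for two outcomes (Theorem 3.1). A batch method pays for the reference's error once. An online method pays for it in every primary bin and at every time scale.
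- **Matching Upper Bound.** This rate is attainable for every finite outcome space and any number of reference reports (Theorem 3.2). This is our main technical result. It extends to all proper losses with a smooth generator.
- **Limits of Re-projection.** Recomputing the projection attains the optimal rate for two outcomes. For three outcomes, its regret can be polynomial in $T$ when the optimal regret is $O(\log^2T)$ (Theorem 3.4).

### 1.2 Related Work

**Label-Free Calibration.** Our benchmark is the guarantee of Kong et al. (2026), and Observation 2.2 uses their outcome-repair argument. Kato (2026) learns certificates of miscalibration from unlabeled i.i.d. streams. We study the loss of corrected forecasts on arbitrary sequences, for which we know of no earlier label-free regret bound.

**Calibeating and Delayed Feedback.** Calibeating (Foster and Hart, 2023; Chen et al., 2026) and online recalibration (Hu et al., 2026) observe every outcome. Calibeating is the case of our model in which the reference reports the outcome itself. Our rate equals the calibeating rate with labels delayed by $B$ rounds (see Weinberger and Ordentlich, 2002; Mann et al., 2019). Our lower bound borrows blocking from that literature, together with the classical uniform-prior argument for logarithmic regret. The new step is to cancel each block's calibration error through the next block's primary reports. Reductions for delayed feedback do not give our upper bound, because here the labels never arrive.

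**Techniques.** Passing to a Bayesian problem by the minimax theorem is standard (Abernethy et al., 2009), and underlies Hart's proof that calibration is possible. Our potential function is built from the L-moments of Hosking (1990). The two-outcome analysis is a flow-sensitivity argument in the style of Granot and Veinott (1985). The three-outcome example is inspired by the encoding of linear systems in three-way tables by De Loera and Onn (2006).

## 2 Problem Formulation

**Setup.** Let $\mathcal Y$ be a finite outcome space. An adversary fixes a sequence $(r_t,q_t,y_t)_{t\le T}$ of reference reports $r_t\in\Delta(\mathcal Y)$, primary reports $q_t\in\Delta(\mathcal Y)$ and outcomes $y_t$. In round $t$, the learner sees $q_t$, predicts $p_t\in\Delta(\mathcal Y)$, and then sees $r_t$. It never sees an outcome.

We use a proper loss $\ell(p,y)=-G(p)-\langle\nabla G(p),e_y-p\rangle$, where $G$ is convex and $\nabla G$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. Its Bregman divergence is $D(p,q)=\mathbb E_{y\sim p}[\ell(q,y)-\ell(p,y)]$. The Brier loss $\|p-e_y\|^2$ has $D(p,q)=\|p-q\|^2$ and $L=2$.

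**Tables.** Let $N_t(r,q)$ count the rounds up to $t$ with reports $(r,q)$, and let $N_t(q)=\sum_rN_t(r,q)$. A *table* at time $t$ is a nonnegative real array $X$ with $\sum_yX(r,q,y)=N_t(r,q)$. Define
$$W_X(r)=\sum_q\big(X(r,q,\cdot)-N_t(r,q)\,r\big),\qquad \operatorname{err}(X)=\sum_r\|W_X(r)\|_1 .$$
A table is *calibrated* if $\operatorname{err}(X)=0$. The *true table* $Z_t$ counts the actual triples. Thus $\operatorname{err}(Z_t)/t$ is the reference calibration error $\epsilon_{\rm ref}$ of Kong et al. on the first $t$ rounds.

**Definition 2.1 (Admissible Sequence).** A sequence is *$B$-admissible* if $\operatorname{err}(Z_t)\le B$ for every $t\le T$.

**Benchmark.** Put
$$h_X(q)=\frac{\sum_rX(r,q,\cdot)}{N_t(q)},\qquad \Phi_t(X)=\sum_qN_t(q)\,D(h_X(q),q),\qquad \Gamma_t=\min_{X\text{ calibrated}}\Phi_t(X).$$
The maps $h_X$ of calibrated tables form the reference-compatible set, and a minimizer gives the projection $h_t^*$. For strictly convex $G$, the main theorem of Kong et al. says that $h_T^*$ reduces the total loss by at least $\Gamma_T=T\delta$ under every calibrated table, with equality for one of them.

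**Observation 2.2 (Repair).** Every table $X$ is within $\ell_1$ distance $\operatorname{err}(X)$ of a calibrated table. Consequently, $\Gamma_t\le\Phi_t(X)+\sqrt2L\operatorname{err}(X)$.

*Proof.* For each $r$, move total mass $\|W_X(r)\|_1/2$ from overrepresented to underrepresented outcomes, keeping the reports fixed. The second claim follows because $D(\cdot,q)$ is $\sqrt2L$-Lipschitz on the simplex. ∎

The gain of a fixed map is also $\sqrt2L$-Lipschitz in the table. Hence the batch projection gains at least $\Gamma_T-\sqrt2LB$ on every $B$-admissible sequence.

**Problem Statement.** The learner's regret is
$$\operatorname{Reg}_T=\Gamma_T-\sum_{t\le T}\big(\ell(q_t,y_t)-\ell(p_t,y_t)\big).$$
We seek its minimax value over $B$-admissible sequences with at most $n$ distinct primary reports. Our upper bounds use the quantity $\Lambda_B=B\sum_q\log(1+N_T(q)/B)$. Jensen's inequality and the bound $\Lambda_B\ge B\log(1+T/B)$ give
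$$\tfrac25\min\{B,2T\}\le\Lambda_B\le nB\log\Big(1+\frac T{nB}\Big).\tag{1}$$

**Convention.** In our constructions, distinct report bins may carry the same numerical value. An arbitrarily small perturbation separates them. With the bins fixed, the calibration error, the primary's loss, $\Gamma_t$ and the Brier projection are all continuous in these values. For the last two, this follows from Observation 2.2 and strict convexity. Our bounds leave room for this perturbation.

## 3 Lower Bound and Theoretical Guarantees

### 3.1 The Limit on Online Improvement

**Theorem 3.1.** Consider the Brier loss with two outcomes, and let $n\ge3$, $B\ge5$ and $T\ge4$. For every randomized learner, even one that sees $r_t$ before predicting, some $B$-admissible sequence with at most $n$ primary reports satisfies
$$\mathbb E\operatorname{Reg}_T\ \ge\ \frac1{600}\,nB\log\Big(1+\frac T{nB}\Big).$$

The proof is in Appendix A. In each block of about $B$ rounds, the outcomes deviate from the primary reports in a hidden direction. The next block's primary reports reveal this direction while restoring the reference's calibration. The same error budget can therefore be spent repeatedly.

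**Interpretation.** Write $\epsilon=B/T$. Per round, the batch projection gains at least $\delta-O(\epsilon)$. An online method can be held to $\delta-\Omega\big(n\epsilon\log(1+\frac1{n\epsilon})\big)$. Its shortfall is a constant once $\epsilon$ is of order $1/n$.

### 3.2 A Matching Guarantee for Any Number of Outcomes

**Theorem 3.2.** For every finite $\mathcal Y$, every $B\ge1$ and every $T$, there is a deterministic learner such that $\operatorname{Reg}_T\le205\,L\,\Lambda_B$ on all $B$-admissible sequences.

**Corollary 3.3.** For the Brier loss with $|\mathcal Y|\ge2$, $n\ge3$, $B\ge5$ and $T\ge4$, the minimax regret is $\Theta(nB\log(1+T/(nB)))$, with absolute constants.

The corollary combines the two theorems with (1). Appendix B proves Theorem 3.2 by analyzing the Bayes forecaster under an arbitrary prior. The difficulty is that one new report may change the posterior of all past outcomes.

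We therefore rearrange the hidden tables, preserving their posterior mean, until any two of them are within distance $2B$ in each primary bin. A potential function then shows that each round contributes only $O(B)$ to the variance of later revisions. This contribution falls entirely on that round's own primary bin.

### 3.3 Algorithm: Re-projection

The most direct online version of the method of Kong et al. is *re-projection*. It predicts $p_t=h^*_{t-1}(q_t)$, or $p_t=q_t$ if the report is new.

**Theorem 3.4.** Consider the Brier loss.

1. With two outcomes, re-projection satisfies $\operatorname{Reg}_T\le18\Lambda_B$ on every $B$-admissible sequence, simultaneously for all $B\ge1$.
2. With three outcomes, for every $m\ge2$ there is a $2$-admissible sequence with $n=3m+4$ and $T=\Theta(2^{27m})$ on which re-projection has regret at least $2^m/9-O(m^2)$. The minimax regret for these parameters is $O(m^2)$.

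Appendix C gives the proof. With two outcomes, tables are network flows, and an error in the reference cannot grow on its way to a primary bin. With three outcomes, the constraints can double it repeatedly.

## 4 Discussion

**Limitations.** The learner of Theorem 3.2 knows $B$ and $T$ and is obtained nonconstructively. We give an efficient optimal learner only for two outcomes. The matching bounds concern the Brier loss and full-distribution reports. They are worst-case bounds, and i.i.d. streams may be easier.

**Future Work.** The main open question is whether the optimal rate can be attained efficiently with three or more outcomes. The rates for the log loss and for answer-and-confidence reports also remain open.

## A Proof of Theorem 3.1

Identify a forecast with its probability of outcome $1$, so that $\ell(p,y)=2(p-y)^2$. Set
$$d=2\lfloor\min\{B,T/4\}\rfloor,\qquad k=\min\Big\{\Big\lfloor\frac{n-1}2\Big\rfloor,\Big\lfloor\frac T{2d}\Big\rfloor\Big\},\qquad s=\Big\lfloor\frac T{kd}\Big\rfloor .$$
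Then $k\ge1$, $s\ge2$ and $kd\ge\min\{nB,T\}/4$.

**Step 1: construct a random sequence.** There are $k$ independent phases, each consisting of $s$ blocks of $d$ rounds. Each phase uses a fresh reference bin of value $1/2$ and two fresh primary bins of values $3/8$ and $5/8$. In any leftover rounds, both reports and the outcome are $0$, so the learner cannot gain. This uses at most $2k+1\le n$ primary bins.

Within a phase, draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, draw independent signs $\sigma_1,\dots,\sigma_{s-1}$ of mean $\theta$. Put $\sigma_0=\sigma_s=0$ and $S_i=\sigma_1+\dots+\sigma_i$.

In block $1$, the primary alternates between its two values. In block $i\ge2$, it reports $1/2-\sigma_{i-1}/8$. For $t$ in block $i$, let $u_t=q_t+\sigma_i/8$. Draw $U$ uniformly from $[0,1)$, independently of the signs, and set
$$y_t=\Big\lfloor U+\sum_{\tau\le t}u_\tau\Big\rfloor-\Big\lfloor U+\sum_{\tau<t}u_\tau\Big\rfloor,$$
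where the sums run within the phase. Then $y_t\in\{0,1\}$ and $\mathbb E[y_t\mid\sigma]=u_t$.

**Step 2: check admissibility.** Block $i$ adds $d(\sigma_i-\sigma_{i-1})/8$ to $\sum_\tau(u_\tau-1/2)$. This sum therefore equals $d\sigma_i/8$ after block $i$, and its absolute value never exceeds $(d+1)/8$. Also $|\sum_{\tau\le t}(y_\tau-u_\tau)|<1$.

At the end of a phase, $\sum u_\tau=sd/2$ is an integer, so the phase's reference bin is exactly calibrated. Only the current phase contributes error, and
$$\operatorname{err}(Z_t)\le2\Big(\frac{d+1}8+1\Big)\le\frac{2B+9}4<B .$$

**Step 3: bound the benchmark.** For $i<s$, we have $\mathbb ES_i^2=i+i(i-1)/3=i(i+2)/3$. In each phase, a calibrated table has mean outcome $1/2$, while the mean primary report is $1/2-S_{s-1}/(8s)$. By Jensen's inequality, the phase contributes at least $dS_{s-1}^2/(32s)$ to $\Gamma_T$. The expectation of this quantity is $\frac d{96}(s-1/s)$.

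**Step 4: bound the learner's gain.** During block $i$, the reports reveal only $\sigma_1,\dots,\sigma_{i-1}$ about the current phase. By Laplace's rule of succession, the conditional mean of $y_t-q_t$ is $S_{i-1}/(8(i+1))$ for $i<s$. It is $0$ for $i=s$.

A prediction gains at most twice the square of this mean in expectation. With $H_s$ the harmonic number, the expected gain in a phase is thus at most
$$\frac d{96}\sum_{i=1}^{s-1}\frac{i-1}{i+1}=\frac d{96}(s+1-2H_s).$$

**Step 5: compare.** For $s\ge2$, we have $2H_s-1-1/s\ge H_s\ge\log(s+2)$. Hence $\mathbb E\operatorname{Reg}_T\ge f(kd)/96$, where $f(x)=x\log(1+T/x)$.

The function $f$ is increasing and concave, with $f(0+)=0$, $f\le T$ and $f(T)=T\log2$. Therefore $f(kd)\ge\frac{\log2}4f(nB)$. Since $\log 2/384>1/600$, some sequence in the support satisfies the claim. ∎

## B Proof of Theorem 3.2

### B.1 Rearranging Hidden Tables

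Probability spaces in this appendix are finite, and every point has positive mass. Write $\xi\preceq\xi'$ if $\mathbb Ef(\xi)\le\mathbb Ef(\xi')$ for all convex $f$. This implies that the means are equal. Call a nonnegative random array *narrow* if any two of its possible values are within $\ell_1$ distance $2B$.

**Lemma B.1.** Let $X$ be a random table with nonrandom counts $N(r,q)$ and with $\operatorname{err}(X)\le B$ always. There is a random table $\tilde X$, on the same space and with the same counts, such that:

1. $W_{\tilde X}=W_X$ always;
2. $\tilde X(r,q,y)\preceq X(r,q,y)$ for every entry;
3. the slice $\tilde X(\cdot,q,\cdot)$ is narrow for every $q$.

*Proof.* The random tables satisfying the first two properties form a nonempty compact set. Choose $\tilde X$ in it to minimize $\sum_{r,q,y}\mathbb E\tilde X(r,q,y)^2$.

Fix sample points $\omega\ne\omega'$ and a report $r$. Let $J=\tilde X_\omega(r,\cdot,\cdot)-\tilde X_{\omega'}(r,\cdot,\cdot)$. Its row sums are zero, and its vector of column sums is $W_{X_\omega}(r)-W_{X_{\omega'}}(r)$. Regard $|J(q,y)|$ as a flow from $q$ to $y$ if $J(q,y)>0$, and from $y$ to $q$ if $J(q,y)<0$.

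Suppose this flow has a directed cycle. The cycle gives a nonzero $\{0,\pm1\}$ matrix $C$ with zero row and column sums, whose nonzero entries have the signs of $J$. For small $\eta>0$, subtract $\eta\Pr(\omega')C$ from $\tilde X_\omega(r,\cdot,\cdot)$ and add $\eta\Pr(\omega)C$ to $\tilde X_{\omega'}(r,\cdot,\cdot)$.

Counts and residuals are unchanged. In each affected entry, two values move toward each other and the mean is preserved. Nonnegativity and property 2 therefore persist, while the objective strictly decreases. This is a contradiction.

So the flow is acyclic, and it is conserved at every $q$. It decomposes into simple paths between outcomes, of total value $\frac12\|W_{X_\omega}(r)-W_{X_{\omega'}}(r)\|_1$. Each path uses at most two arcs at $q$, so
$$\|J(q,\cdot)\|_1\le\|W_{X_\omega}(r)-W_{X_{\omega'}}(r)\|_1 .$$
Summing over $r$ gives property 3. ∎

### B.2 A Potential for Posterior Revisions

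For a random array $U=(U_{r,y})$, let $\mu(U)=\mathbb E\sum_rU_{r,\cdot}\in\mathbb R^{\mathcal Y}$. We need to control revisions of $\mu$. The variance of $\sum_rU_{r,\cdot}$ is unsuitable, because Lemma B.1 controls the entries only one at a time.

**Lemma B.2.** There is a functional $\Psi\ge0$ of the law of a narrow array, vanishing on constant arrays, with the following properties.

(a) If $U'$ denotes the conditional law of $U$ given a $\sigma$-field, then
$$\mathbb E\|\mu(U')-\mu(U)\|^2\le3\big(\Psi(U)-\mathbb E\Psi(U')\big).$$

(b) Let $U$ and $\tilde U$ be narrow, with $\tilde U_{r,y}\preceq U_{r,y}+I_{r,y}$ for all entries. If $I=0$, then $\Psi(\tilde U)\le\Psi(U)$. If $I$ has a single nonzero entry, equal to $1$ and lying in a fixed row and a random column, then $\Psi(\tilde U)\le\Psi(U)+66B$. Here $I$ may depend on $U$.

*Proof.* Let $\xi\ge0$ have distribution function $F$ and independent copies $\xi_1,\xi_2,\xi_3$. Define
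$$\alpha(\xi)=\mathbb E\max_i\xi_i-\mathbb E\xi=\int(F-F^3),\qquad \beta(\xi)=\mathbb E\xi-\mathbb E\min_i\xi_i=\int\big((1-F)-(1-F)^3\big).$$
The integral formulas show that $\alpha$ and $\beta$ are concave in the law. Both are subadditive and monotone under $\preceq$, because $\max$ and $-\min$ are subadditive and convex. With $\gamma(\xi)=\int F(1-F)=\frac12\mathbb E|\xi_1-\xi_2|$, we have $\alpha+\beta=3\gamma$ and $0\le\alpha,\beta\le2\gamma$.

Let $a_y$, $b_y$, $g_y$ and $m_y$ be the sums over $r$ of $\alpha$, $\beta$, $\gamma$ and $\mathbb E\operatorname{med}(\xi_1,\xi_2,\xi_3)$, evaluated at $\xi=U_{r,y}$. The maximum, median and minimum add up to $\xi_1+\xi_2+\xi_3$, so
$$\mu(U)_y=m_y+a_y-b_y.\tag{2}$$
Narrowness gives $g_y\le B$ and $a_y,b_y\in[0,2B]$. Put $\varphi(x)=4Bx-x^2$, which is nonnegative and increasing on $[0,2B]$, and define
$$\Psi(U)=\sum_y\big(54B\,g_y+\varphi(a_y)+\varphi(b_y)\big).$$

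*Part (a).* Fix $y$, drop it from the notation, and mark conditional quantities by primes. Concavity gives $\mathbb Ea'\le a$. Hence
$$\varphi(a)-\mathbb E\varphi(a')=(4B-2a)(a-\mathbb Ea')+\mathbb E(a'-a)^2\ge\mathbb E(a'-a)^2,$$
and the same holds for $b$.

Let $F_r$ be the distribution function of $U_{r,y}$, and let $v=\sum_r\int(F_r'-F_r)^2$. Since $\mathbb EF'_r=F_r$, we have $\mathbb Ev=g-\mathbb Eg'$. Any coupling of the two laws has $\ell_1$ distance at most $2B$, so $v\le\sum_r\int|F'_r-F_r|\le2B$.

The median of three copies has distribution function $3F^2-2F^3$. Taylor's theorem and Cauchy–Schwarz give
$$|m'-m|\le\sum_r\int\Big(6F_r(1-F_r)|F_r'-F_r|+3(F_r'-F_r)^2\Big)\le3\sqrt{gv}+3v .$$
Thus $(m'-m)^2\le18gv+18v^2\le54Bv$, and so $\mathbb E(m'-m)^2\le54B(g-\mathbb Eg')$. Now combine (2) with $(x_1+x_2+x_3)^2\le3\sum_ix_i^2$ and sum over $y$.

*Part (b).* We can write $\Psi=\sum_y(\psi(a_y)+\psi(b_y))$ with $\psi(x)=22Bx-x^2$. On $[0,2B]$, this function is increasing and $22B$-Lipschitz.

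Let $I_y$ indicate that $I$ has its unit in column $y$. By monotonicity and subadditivity, passing from $U$ to $\tilde U$ raises $a_y$ by at most $\alpha(I_y)$ and $b_y$ by at most $\beta(I_y)$. The claim follows from $\alpha(I_y)+\beta(I_y)\le3\Pr(I_y=1)$. ∎

### B.3 Completing the Proof

Fix a finitely supported prior on $B$-admissible sequences. Let $\mathcal F_t$ be generated by $r_1,\dots,r_t$ and $q_1,\dots,q_{\min\{t+1,T\}}$. The Bayes forecast $p_t=\mathbb E[e_{y_t}\mid\mathcal F_{t-1}]$ has conditional expected gain $D(p_t,q_t)$.

**Step 1: construct hidden tables.** Set $X_0=0$. Given $X_{t-1}$, add one unit at $(r_t,q_t,y_t)$, and apply Lemma B.1 on each atom of $\mathcal F_t$ to obtain $X_t$. By induction, the residuals equal those of $Z_t$, so the lemma applies.

Fix a primary report $q$. Write $N_t=N_t(q)$, $\iota_t=\mathbf 1\{q_t=q\}$ and $w_t=1/(B+N_t)$. All three are $\mathcal F_{t-1}$-measurable. Let
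$$Y_t=\sum_rX_t(r,q,\cdot),\qquad M_t=\mathbb E[Y_t\mid\mathcal F_t],\qquad \xi_t=\mathbb E[Y_{t-1}\mid\mathcal F_t]-M_{t-1}.$$
Rearrangement preserves conditional means, so
$$M_t=M_{t-1}+\iota_tp_t+\zeta_t,\qquad \zeta_t=\xi_t+\iota_t\big(\mathbb E[e_{y_t}\mid\mathcal F_t]-p_t\big),$$
and $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$.

**Step 2: bound the revisions.** Let $\Psi_t$ be the potential of the law of $X_t(\cdot,q,\cdot)$ given $\mathcal F_t$. Apply Lemma B.2(a) to the slice of $X_{t-1}$ on each atom of $\mathcal F_{t-1}$. Then apply part (b) on each atom of $\mathcal F_t$. This gives
$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le3\big(\Psi_{t-1}-\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\big)+198B\iota_t .$$

The weights $w_t$ are nonincreasing and $\Psi_0=0$, so $\sum_tw_t(\Psi_{t-1}-\Psi_t)\le0$. Moreover, $\sum_tw_t\iota_t\le\lambda_q:=\log(1+N_T/B)$. Hence $\mathbb E\sum_tw_t\|\xi_t\|^2\le198B\,\mathbb E\lambda_q$.

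The second term of $\zeta_t$ has conditional second moment at most $\iota_t$. Since $B\ge1$,
$$\mathbb E\sum_tw_t\|\zeta_t\|^2\le398B\,\mathbb E\lambda_q.\tag{3}$$

**Step 3: compare with the Bayes gain.** Put $f_t=w_t(Bq+M_t)\in\Delta(\mathcal Y)$ and $V_t=(B+N_t)D(f_t,q)$, so that $V_0=0$. We have
$$f_t=w_t\big((B+N_{t-1})f_{t-1}+\iota_tp_t\big)+w_t\zeta_t .$$
Smoothness and convexity of $D(\cdot,q)$ give
$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le V_{t-1}+\iota_tD(p_t,q)+\frac L2w_t\,\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}].$$
By (3), it follows that $\mathbb EV_T\le\mathbb E\sum_t\iota_tD(p_t,q)+199LB\,\mathbb E\lambda_q$.

**Step 4: compare with the benchmark.** By convexity, the table $\bar X=\mathbb E[X_T\mid\mathcal F_T]$ satisfies $\operatorname{err}(\bar X)\le\min\{B,2T\}$. If $N_T>0$, then $\|h_{\bar X}(q)-f_T\|\le\sqrt2B/(B+N_T)$. Therefore
$$N_TD(h_{\bar X}(q),q)\le V_T+\frac{2LBN_T}{B+N_T}\le V_T+2LB\lambda_q .$$
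Sum over $q$, and use Observation 2.2 and (1). The Bayes forecaster satisfies
$$\mathbb E\operatorname{Reg}_T\le\big(199+2+\tfrac52\sqrt2\big)L\,\mathbb E\Lambda_B\le205L\,\mathbb E\Lambda_B.\tag{4}$$

**Step 5: remove the prior.** Any mixture $z$ of loss vectors is dominated by a single prediction. Indeed, let $p$ minimize $\langle z,p\rangle+G(p)$ on the simplex. First-order optimality and properness give
$$z_y\ge\langle z,p\rangle-\langle\nabla G(p),e_y-p\rangle\ge\ell(p,y)\qquad\text{for all }y.$$

Fix a finite set $\Omega$ of admissible sequences. Consider the vectors in $\mathbb R^\Omega$ that are coordinatewise at least $\operatorname{Reg}_T-205L\Lambda_B$ for some deterministic learner. This set is closed and upward closed, and it is convex by the preceding paragraph. If it missed $0$, a separating hyperplane would give a prior contradicting (4). So some learner satisfies the bound on all of $\Omega$.

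Finally, the space of learners is a product of simplices, one for each history, and is compact. Each admissible sequence imposes a closed condition on it. Any finitely many of these conditions can be met, so all can be met at once. ∎

## C Proof of Theorem 3.4

Suppose a primary bin $q$ has mass $N$ and mean outcome $p$, with $p=q$ if $N=0$. Expanding squares shows that adding one outcome $y$ increases $N\|p-q\|^2$ by exactly
$$\ell(q,y)-\ell(p,y)+\frac{\ell(p,y)}{N+1}.\tag{5}$$

### C.1 Two Outcomes

**Step 1: introduce an oracle.** Let $\tilde\Gamma_t$ be the minimum of $\Phi_t$ over tables with $W_X=W_{Z_t}$. Let $\tilde p_t$ be the prediction obtained from the minimizer at time $t-1$. Adding the true triple to that minimizer gives a feasible table at time $t$. With $N=N_{t-1}(q_t)$, equation (5) yields
$$\tilde\Gamma_t-\tilde\Gamma_{t-1}\le\ell(q_t,y_t)-\ell(\tilde p_t,y_t)+\frac2{N+1}.$$

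**Step 2: compare the projections.** At a fixed time, let $x(r,q)$ and $\tilde x(r,q)$ be the masses of outcome $1$ in the calibrated minimizer and the oracle's minimizer. Regard $\tilde x-x$ as a flow, directed from $r$ to $q$ where positive and from $q$ to $r$ where negative. Decompose it into cycles and source-to-sink paths.

Suppose one of these paths joins two primary bins. Move $x$ and $\tilde x$ slightly toward each other along it, by the same amount. Both tables stay feasible for their own problems. Their primary totals move toward each other at the two endpoints and are unchanged elsewhere. By strict convexity, the sum of their objectives decreases, which is a contradiction.

Thus every path with a primary endpoint also has a reference endpoint. The reference bins have total imbalance at most $B/2$, so $|\sum_r(\tilde x-x)(r,q)|\le B/2$ for every $q$. The loss $2(p-y)^2$ is $4$-Lipschitz and at most $2$. Hence $\ell(p_t,y_t)-\ell(\tilde p_t,y_t)\le\min\{2,2B/N\}$.

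**Step 3: sum.** For $B\ge1$,
$$\frac2{N+1}+\min\Big\{2,\frac{2B}N\Big\}\le\frac{10B}{B+N+1}.$$
Re-projection therefore gains at least $\tilde\Gamma_T-10\Lambda_B$. Observation 2.2 and (1) give $\Gamma_T\le\tilde\Gamma_T+8\Lambda_B$. ∎

### C.2 Three Outcomes

Let $\mathcal Y=\{0,1,2\}$, $A=8^m$, $K=A^3$ and $R=A^9$. A *sure round* has outcome $y$ and reference report $e_y$. Its outcome is the same in every calibrated table.

**Step 1: build a lever.** Take *lever bins* $o,u_0,v_0,w_0,u_1,\dots,v_{m-1},w_{m-1},u_m$, in this order. All are primary bins whose value is the uniform distribution. A *link* $(j,j';y,y')$ is the array $(\mathbf 1_j-\mathbf 1_{j'})\otimes(e_y-e_{y'})$. For $0\le i<m$, use the six links
$$(v_i,o;0,2),\ (v_i,u_i;0,1),\ (w_i,u_i;0,2),\ (w_i,v_i;1,2),\ (u_{i+1},o;1,2),\ (u_{i+1},w_i;0,1).$$
Let $\mathcal L$ be the span of all links. Each link is orthogonal to the array $\rho$ with rows
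$$\rho_o=0,\qquad\rho_{u_i}=2^ie_0,\qquad\rho_{v_i}=-2^ie_1,\qquad\rho_{w_i}=2^i(e_0-e_1).$$

Call $o$ and $u_0$ *large*, and the other $3m$ bins *small*. Each small bin has two links to earlier bins, with different outcome pairs. Given an array $x$ with zero row sums, we can therefore eliminate its small rows in reverse order.

Each elimination uses coefficients of total size at most that row's $\ell_1$ norm, and at most doubles the $\ell_1$ norm of the array. So $x$ is uniquely a combination of links plus a remainder supported on the large bins. Each coefficient, and the remainder's $\ell_1$ norm, is at most $A\|x\|_1$.

**Step 2: define the sequence.** Give each link its own reference bin, of value $(e_y+e_{y'})/2$. The link's *group* consists of six rounds. The first four use this reference bin, with primary bins and outcomes $(j,y),(j,y'),(j',y),(j',y')$. The last two are sure rounds in $j$ and $j'$ with the third outcome.

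The first stage has four parts.

1. Make $K$ passes through all the groups.
2. In each large bin, play $R$ triples of sure rounds with outcomes $0,1,2$.
3. In $u_m$, play outcomes $0$ and $1$ under a new reference bin $r^*$ of value $(e_0+e_1)/2$, and then a sure outcome $2$.
4. Open two primary bins $c_0,c_1$ of values $e_0,e_1$. Play $R$ sure outcomes $1$ in $c_0$, and $R$ sure outcomes $0$ in $c_1$.

The second stage repeats the following five rounds $R$ times:
$$(r^*,c_0,0),\quad(e_0,u_0,0),\quad(r^*,c_1,1),\quad(e_1,u_0,1),\quad(e_2,u_0,2).$$

The calibration error never exceeds $1$, and $T=\Theta(R)$. During the second stage, each large bin has mass $N(j)\in[3R,9R]$, and each small bin has mass at most $12K$.

**Step 3: compute the projection in the second stage.** A calibrated table is determined by one coefficient for each link and by two masses $\kappa_0,\kappa_1\ge0$. These are the masses relabeled in the cells $(r^*,c_0)$ and $(r^*,c_1)$. The cell $(r^*,u_m)$ absorbs the resulting imbalance. A link coefficient is feasible if its absolute value is at most $K$.

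First fix $\kappa_0=\kappa_1=0$. The deviations $x_j=N(j)\big(h_X(j)-\frac13\mathbf 1\big)$ of the lever bins then lie in $x^\circ+\mathcal L$. The array $x^\circ$ is the sum of two terms:

- the term $\frac12\mathbf 1_{u_m}\otimes(e_1-e_0)$, present after the first and before the third round of a repetition;
- the deviation of the unfinished triple in $u_0$, which has Euclidean norm less than $1$.

In particular, $\|x^\circ\|_1\le3$.

Let $x^*$ minimize $\sum_j\|x_j\|^2/N(j)$ over all of $x^\circ+\mathcal L$. Comparison with the remainder from Step 1 bounds the minimum by $3A^2/R$. Hence $\|x_j^*\|_1\le3A\sqrt{N(j)/R}$. Each large row has $\ell_1$ norm at most $9A$, and the small rows have total $\ell_1$ norm at most $33mA^{-2}\le2^{-m}$.

It follows that $\|x^*-x^\circ\|_1\le19A$. The link coefficients are thus at most $19A^2\le K$, so $x^*$ is feasible.

At least half the mass of $c_0$ has outcome $1$, and at least half the mass of $c_1$ has outcome $0$. So the derivative of $\Phi_t$ in either $\kappa_i$ is at least $2-2\|x^*_{u_m}\|_1/N(u_m)>0$. By convexity, the table given by $x^*$ and $\kappa_0=\kappa_1=0$ is the projection.

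**Step 4: count the gains in $u_0$.** Before the second round of a repetition, $\langle\rho,x^*\rangle=\langle\rho,x^\circ\rangle=-2^{m-1}$. The small rows contribute at most $1$ in absolute value, and $\rho_o=0$. Therefore $x^*_{u_0}(0)\le1-2^{m-1}$.

Moving a uniform report by a vector $a$ gains $2a(y)-\|a\|^2\le2a(y)$ on outcome $y$. The second round thus gains at most $-(2^m-2)/(9R)$.

Before the fourth and fifth rounds, $x^\circ$ is supported on $u_0$, so minimality gives $\|x^*_{u_0}\|\le1$. Each of these rounds gains at most $2/(3R)$. Over the second stage, the gain in $u_0$ is at most $-2^m/9+2$.

**Step 5: count the remaining gains.** In $c_0$ and $c_1$, the projection always equals the true running frequency. By (5), the total gain in these bins is at most their contribution to $\Gamma_T$.

It remains to consider the lever bins in the first stage. After each completed group or triple, both predictors are exactly calibrated. During an unfinished one, give each of its rounds the fractional outcome $r_t$. This produces a calibrated table whose deviations are $O(1)$ and are confined to the bins involved.

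In the $i$th pass or triple, these bins have mass at least $3(i-1)$. Hence $\Gamma_{t-1}=O(1/i)$ and $\|p_t-q_t\|=O(1/i)$. The total gain in these rounds is therefore $O(m\log K+\log R)=O(m^2)$.

Altogether, re-projection gains at most $\Gamma_T-2^m/9+O(m^2)$. For the same parameters, Theorem 3.2 gives regret $O(n\log T)=O(m^2)$. ∎
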